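# The Prize Collecting Steiner Tree Problem with Random Costs and Sparse Prizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Prize Collecting Steiner Tree problem on the complete graph with $n$ vertices and independent exponential edge costs of mean $n$, when only $k$ vertices carry prizes. We assume that $L=\ln(n/k)\to\infty$ and $k\ge L^3$. Bollobás, Gamarnik, Riordan and Sudakov showed that connecting all $k$ vertices costs $(1+o(1))kL$. We show that it costs
$$k\,\bigl(L-2\ln L+1+\gamma+\ln(\zeta J_1(\zeta))+o(1)\bigr),$$
where $\gamma$ is Euler's constant, $J_0$ and $J_1$ are Bessel functions, and $\zeta$ is the first positive zero of $J_0$. To the same additive accuracy $o(k)$, we determine the entire cost/prize tradeoff curve for equal prizes, and the optimal net worth for arbitrary prizes chosen independently of the costs.

The lower bound on cost comes from counting trees according to their behavior under strong pruning. The upper bound is algorithmic: for each fixed $\delta>0$, a polynomial-time greedy algorithm comes within $\delta k$ of these optima with high probability.

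## 1 Problem Definitions

An instance of the *Prize Collecting Steiner Tree* problem consists of a graph with edge costs $c(e)\ge0$ and a set of $k$ *terminals* with prizes $p_1,\dots,p_k\ge 0$. The other vertices have no prize. Johnson, Minkoff and Phillips [19] distinguish four objectives for a subtree $T$:

1. *Goemans-Williamson Minimization*: minimize $c(T)$ plus the uncollected prize.
2. *Net Worth Maximization*: maximize the collected prize minus $c(T)$.
3. The *Quota* problem: minimize $c(T)$, subject to a lower bound on the collected prize.
4. The *Budget* problem: maximize the collected prize, subject to an upper bound on $c(T)$.

The first two have the same optimal trees. The last two describe the same *tradeoff curve* between cost and prize.

In the worst case, the Goemans-Williamson ratio of 2 for the first problem [16] has been improved to 1.7994 [1]. Garg's ratio of 2 for $k$-MST [15], the unit-prize Quota problem, has recently been beaten as well [22]. Net Worth is NP-hard to approximate within any constant factor [13].

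We consider random instances. The graph $G$ is complete on $n$ vertices, and its edge costs are independent exponential variables of mean $n$. Terminals and prizes are fixed before the costs are drawn. Throughout,
$$\alpha=k/n,\qquad L=\ln(n/k)\to\infty,\qquad k\ge L^3 .\tag{1.1}$$
This covers every $k=o(n)$ with $k\ge(\ln n)^3$. "Whp" means with probability tending to 1.

For this model, Frieze [14] found the cost of the minimum spanning tree and Janson [18] that of shortest paths. Bollobás, Gamarnik, Riordan and Sudakov [7] proved that the Steiner tree on $k=o(n)$ terminals costs $(1+o(1))(k-1)L$ whp. Later work treats bounded-depth trees [5] and worst-case terminal sets [8]. There are also nonrigorous cavity calculations [3, 6]. We know of no previous determination of even the second term in the Steiner cost.

## 2 Motivation and Results: The Tradeoff Curve

In the access networks that motivate [19], most vertices are street intersections without prize, and the planner wants the whole tradeoff curve. The authors of [19] could compare their heuristics with the optimum only on small instances. They also found that random instances easily degenerate, so that either everything or nothing is collected.

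The first-order result of [7] is too coarse for these questions. If each prize is close to $L$, then prize and cost cancel to first order, and the net worth lies entirely in the error term. We therefore need the cost per terminal up to $o(1)$.

Let $\zeta=2.4048\ldots$ be the first positive zero of $J_0$, and put
$$\kappa=\zeta J_1(\zeta)=1.2484\ldots,\qquad \Lambda=L-2\ln L+\ln\kappa .$$
Let $M(q)$ be the maximum of $p(A)-c(T)$ over all trees $T$ and all sets $A$ of exactly $q$ terminals contained in $T$. With $W$ an exponential variable of mean 1, define for $0\le x\le1$
$$\Phi(x)=x\ln x-x-x\Lambda+\inf_{z>0}\Bigl\{\frac1k\sum_{i=1}^k \mathbb E\ln(1+zWe^{p_i})-x\ln z\Bigr\}.$$

**THEOREM 2.1.** *Assume (1.1). For arbitrary prizes,*
$$\frac1k\max_{0\le q\le k}\bigl|M(q)-k\Phi(q/k)\bigr|\to0\quad\text{in probability.}$$
*For every fixed $\delta>0$ there is a polynomial-time algorithm that whp finds, for every $q$, a pair $(T,A)$ with $|A|=q$ and $p(A)-c(T)\ge M(q)-\delta k$.*

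Running times count arithmetic operations on reals. The theorem also holds if $T$ must contain a prescribed root, since the trees we build can be joined to it at cost $o(k)$ (Lemma 5.3).

Setting all prizes to zero in the theorem gives the cost of collecting $q$ terminals. Define
$$\Psi(x)=x+\sup_{z>0}\bigl\{x\ln(z/x)-\mathbb E\ln(1+zW)\bigr\}.$$
For $0<x<1$ the optimal $z$ satisfies $x=\mathbb E[zW/(1+zW)]$, and $\Psi'(x)=-\ln \mathbb E[W/(1+zW)]$. Thus $\Psi'$ increases strictly from $0$ to $\infty$. Also $\Psi(0)=0$ and $\Psi(1)=1-\mathbb E\ln W=1+\gamma$.

**COROLLARY 2.1.** *Assume (1.1). Whp, uniformly in $q$, the cheapest tree containing at least $q$ terminals costs*
$$q\Lambda+k\Psi(q/k)+o(k).$$
*In particular, the minimum Steiner tree costs $k(L-2\ln L+1.799\ldots+o(1))$, where the constant is $1+\gamma+\ln\kappa$.*

This gives the asymptotic solution of the Quota and Budget problems for equal prizes.

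**COROLLARY 2.2.** *Assume (1.1). Whp the optimal net worth is $k\max_q\Phi(q/k)+o(k)$. If every prize equals $\Lambda+t$, with $t$ fixed, it is*
$$k\max_{0\le x\le1}\{tx-\Psi(x)\}+o(k).$$
*This maximum is zero for $t\le0$ and positive for $t>0$. In the latter case, for each fixed $\delta>0$, Net Worth can whp be approximated within a factor $1-\delta$ in polynomial time.*

The passage from collecting almost nothing to collecting almost everything is therefore continuous. It takes place in a window of prizes of width $O(1)$ around $\Lambda$, which is a relative width of only $O(1/L)$.

The saving of $2\ln L$ per terminal is due to branching at non-terminals. The expected number of paths of cost at most $s$ from one terminal to the others is at most $e^{s-L}$. Hence a minimum spanning tree in the terminals' distance network weighs at least $kL-O(k)$ in probability.

Several ideas below have precedents. The recursion in Section 4 is the strong pruning of [19], and Aldous [2] used the same recursion for large trees of small average cost. Confining partial sums to a strip in a moment calculation is the method of Ding [10] and of Ding and Goswami [11] for paths. Equation (3.1) is the stationary form of the coalescence equation of Derrida and Retaux [9], and its Bessel solutions are not new. Greedily adding small Steiner components goes back at least to Zelikovsky [21].

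## 3 Two Preliminary Steps

**3.1 Contracting the Terminals' Neighborhoods.** Some terminals are easier to reach than others, because of the edges close to them. We first isolate this effect.

Give each pair of vertices a Poisson process of parallel edges, with intensity $dc/n$ on costs $c>0$. The cheapest of them is exponential of mean $n$, so no optimum changes.

Let $m\to\infty$ be an integer with $m\le e^{\sqrt L}$. For $i=1,\dots,k$ in turn, run Dijkstra's algorithm from terminal $i$, avoiding the other terminals and the earlier balls, until the ball $B_i$ has $m$ vertices. Let $R_i$ be its radius. For $u\in B_i$ at distance $d(u)$ from the terminal, put $\ell(u)=R_i-d(u)$. Vertices outside the balls are *free* and have $\ell=0$.

An edge $uv$ that does not lie inside one ball is *regular* if its *reduced cost* $c(uv)-\ell(u)-\ell(v)$ is positive. Contract each ball to a *hub*, and keep the regular edges with their reduced costs. Call the result $\Gamma$. We identify each hub with its terminal.

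**LEMMA 3.1.** *The construction has the following properties.*

*(a) Conditionally on the Dijkstra searches, the edges of $\Gamma$ form independent Poisson processes. The intensity for a pair is $1/n$, $m/n$ or $m^2/n$, according as the pair contains $0$, $1$ or $2$ hubs.*

*(b) There are independent mean-one exponentials $W_1,\dots,W_k$, determined by the searches, such that whp $\sum_i|R_i-\ln m+\ln W_i|=o(k)$.*

*(c) If a connected subgraph $S$ of $\Gamma$ has hub set $A$, and each of its hubs has degree one, then $G$ has a tree through $A$ of cost at most $c(S)+\sum_{i\in A}R_i$.*

*(d) Whp, for every tree $T$ of $G$ and every set $A$ of its terminals, $\Gamma$ has a forest containing $A$ with at most $1+ke^{-L/2}$ components and cost at most $c(T)-\sum_{i\in A}R_i+o(k)$.*

*Proof.* On a pair $uv$ not inside one ball, the searches examine only costs up to $\max(\ell(u),\ell(v))$. This gives (a).

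When the current ball has $b$ vertices, the waiting time for the next one is exponential with rate between $b(1-\alpha m)$ and $b$. So $R_i=(1+O(\alpha m))R_i^0$, where $R_i^0=\sum_{b<m}E_{ib}/b$ and the $E_{ib}$ are independent mean-one exponentials. The variable $R_i^0$ is distributed as the maximum of $m-1$ such exponentials. Hence $W_i=-(m-1)\ln(1-e^{-R_i^0})$ is exponential of mean one. Since $ye^{-y}\le1-e^{-y}\le y$,
$$0\le R_i^0-\ln(m-1)+\ln W_i\le W_i/(m-1).$$
Markov's inequality gives (b).

For (c), extend the edge at each hub to its terminal along the Dijkstra tree.

For (d), note that every irregular edge joins two balls. Their number $D$ has expectation $O(k\alpha m^2\ln m)$, so whp $D\le ke^{-L/2}$. Contract $T$, delete its irregular edges, and take a spanning forest.

Suppose $|A|\ge2$. For each $i\in A$, some path of $T$ leaves $B_i$ for the first time at a vertex $u$. It has by then paid at least $d(u)$ inside $B_i$. If its next edge is regular, a further $\ell(u)$ is removed in passing to the reduced cost, for a total saving of $R_i$.

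At most $2D$ terminals fail to give this saving. Whp their radii sum to at most $(2D\sum_iR_i^2)^{1/2}=o(k)$. The case $|A|\le1$ follows from $\max_i R_i=o(k)$. ∎

Put $a_i=W_ie^{p_i}$. We will use the estimate that whp
$$\sup_{z>0}\Bigl|\sum_i\ln(1+za_i)-\sum_i\mathbb E\ln(1+zWe^{p_i})\Bigr|=o(k).\tag{3.0}$$
To see this, note that $\ln(1+za_i)-\ln(1+ze^{p_i})$ moves monotonically from $0$ to $\ln W_i$ as $z$ increases. Sum its positive and negative parts separately over $i$. For either sum, choose $O(1/\delta)$ points of $[0,\infty]$ between which its expectation changes by at most $\delta k$. Apply Chebyshev's inequality at those points, use monotonicity between them, and let $\delta\to0$.

**3.2 The Bessel Constant.** Write $f*g(t)=\int_0^tf(s)g(t-s)\,ds$, and consider the equation
$$-\varphi'=\tfrac12\,\varphi*\varphi .\tag{3.1}$$
By Gronwall's inequality, it has at most one bounded solution on $[0,1]$ for each value of $\varphi(0)$. The solution with $\varphi(0)=z^2/2$ is
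$$\varphi_z(t)=zJ_1(zt)/t.$$
Indeed, its Laplace transform is $\hat\varphi(s)=\sqrt{s^2+z^2}-s$, which satisfies $\frac12\hat\varphi^2=z^2/2-s\hat\varphi$.

The function $\varphi_z$ is positive on $[0,1]$ exactly when $z$ is below the first positive zero of $J_1$. Since $(zJ_1(z))'=zJ_0(z)$, the largest value of $\varphi_z(1)$ in that range is $\kappa$, attained at $z=\zeta$. The next two lemmas describe what happens below and above $\kappa$.

**LEMMA 3.2.** *If $\kappa'<\kappa$, there are $\beta>0$ and a positive $C^1$ function $\varphi$ on $[0,1]$ with $\varphi(1)>\kappa'$ and $-\varphi'\ge\frac12\varphi*\varphi+\beta$.*

*Proof.* Take $\varphi=(1-s)\varphi_\zeta+s^2(1-t)$ for small $s>0$. Then
$$-\varphi'-\tfrac12\varphi*\varphi\ \ge\ s^2+\tfrac12s(1-s)\,\varphi_\zeta*\varphi_\zeta-O(s^2)\,t.$$
Since $\varphi_\zeta*\varphi_\zeta(t)\ge\kappa^2t$, the right side is at least $s^2$ when $s$ is small. ∎

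A *plan* is a rooted binary tree with labeled leaves and unordered children, in which every node has a *stem* of positive length above it. Values are assigned as follows:

- The *bottom value* of a leaf is 1.
- The bottom value of an internal node is the sum of its children's top values.
- The *top value* of a node is its bottom value minus its stem length.

Thus a top value equals the number of leaves at or below the node minus the total length of all stems at or below it. In an *$\eta$-plan*, all top values exceed $\eta$, and all internal bottom values are at most $1-\eta$.

Let $i!\,v_i(t)$ be the density, with respect to the root's top value $t$, of the Lebesgue volume of $\eta$-plans with $i$ leaves. Then $v_1=1$ on $(\eta,1)$, and for $i\ge2$ and $\eta<t<1-\eta$,
$$v_i(t)=\int_t^{1-\eta}\frac12\sum_{r=1}^{i-1}v_r*v_{i-r}(y)\,dy.\tag{3.2}$$
Elsewhere these functions vanish. Let $b_i$ be the same integral taken from $0$. Then $i!\,b_i$ is the volume of the admissible choices for all stems except the root's.

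**LEMMA 3.3.** *If $\kappa'>\kappa$, there is $\eta>0$ such that $b_i\ge(\kappa')^{-i}$ for all large odd $i$.*

*Proof.* First take $\eta=0$, and let $y>\kappa$. If $V=\sum_i y^iv_i$ were integrable, (3.2) would give $V(t)=y+\frac12\int_t^1V*V$. Then $V$ would be a bounded positive solution of (3.1) with $V(1)=y>\kappa$, which is impossible. Hence $\limsup_i(\int v_i)^{1/i}\ge1/\kappa$.

Fix $\kappa''\in(\kappa,\kappa')$. Each $v_i$ is nonincreasing, so $[0,\frac14]$ carries at least a quarter of its mass. We can therefore choose $r$ with
$$\int_0^{1/4}v_r>2^{11}(\kappa'')^{-r-1}.$$
By monotone convergence, this remains true for some $\eta\in(0,\frac18)$, which we now fix.

Put $g_i=\int_{3/8}^{1/2}v_i$. For any $s\geq1$, equation (3.2) gives $v_{i+s}\ge\frac12g_i\int_0^{1/4}v_s$ on $[\frac14,\frac38]$. Apply (3.2) again, joining a single leaf with top value in $[\frac14,\frac38]$. This gives
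$$g_{i+s+1}\ge2^{-11}g_i\int_0^{1/4}v_s.$$
Start from $g_1=\frac18$. Any odd $i$ can be reached by steps with $s=r$ together with at most $r$ steps with $s=1$. Thus $b_i\ge g_i\ge c\,(\kappa'')^{-i}$ for odd $i\geq3$ and some constant $c>0$, which proves the lemma. ∎

## 4 Strong Pruning and the Lower Bound on Cost

Fix $\delta>0$. In this section,
$$m=\lfloor L^{1/4}\rfloor,\qquad \lambda=\Lambda-\delta-\ln m,\qquad h=\lambda+5\ln L,\qquad \varepsilon=L^{-1/2}.$$
We also put $\sigma=\alpha me^\lambda=\kappa e^{-\delta}/L^2$. Note that $\lambda/L\to1$.

**4.1 Counting Tame Trees.** Consider a rooted tree in $\Gamma$ with some of its hubs *marked*. Strong pruning, with prize $\lambda$ at the marked hubs, computes the values
$$Y(x)=\lambda\,\mathbf 1[x\text{ marked}]+\sum_{y\text{ child of }x}\bigl(Y(y)-c(xy)\bigr)^+ .$$
Define the *waste* of the tree to be $N=\sum(c(xy)-Y(y))^+$, summed over its edges, with $y$ the child. If there are $q$ marked hubs and the total cost is $c$, then
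$$Y(\text{root})=\lambda q-c+N.\tag{4.1}$$

Call the tree *tame* if every childless vertex is marked and every non-root vertex has value at most $h$. Its *weight* is
$$\omega=\exp(\lambda q-c-\varepsilon N)=\exp\bigl(Y(\text{root})-(1+\varepsilon)N\bigr).$$

We count abstract tame trees, with ordered children and with each vertex designated as free, an unmarked hub or a marked hub. We use the measure
$$n\prod_{x\text{ hub}}\alpha\, m^{\deg x}\ \prod_x\frac1{d(x)!}\ \prod_e dc(e),\tag{4.2}$$
where $d(x)$ is the number of children of $x$. By Lemma 3.1(a), this bounds the expected number of copies in $\Gamma$: there are at most $n$ choices for each free vertex and $k$ for each hub, and there is one more vertex than there are edges. Let $\Omega$ be the integral of $\omega$ with respect to (4.2).

**LEMMA 4.1.** *For large $L$, $\Omega\le n$.*

*Proof.* A *branch* is a tame tree with root value $Y\le h$, together with an edge of some cost $w$ above its root. It contributes $(Y-w)^+$ to the vertex above it. Give it weight $\omega\, e^{-w-\varepsilon(w-Y)^+}$. Measure branches by (4.2), omitting the factor $n$ and including the extra edge.

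Let $\mu$ be the weighted measure of the contributions of all branches of at most a given height. Write $\Delta_y$ for a unit mass at $y$, and $e^{*\mu}=\sum_{d\ge0}\mu^{*d}/d!$. The root values of branches up to the next height have as their weighted measure the restriction $\nu$ to $[0,h]$ of
$$(e^{*\mu}-\Delta_0)+\alpha m\,(e^{*m\mu}-\Delta_0)+\sigma\,\Delta_\lambda*e^{*m\mu}.\tag{4.3}$$
The three terms correspond to a free root, an unmarked hub and a marked hub. Integrating over $w$ shows that the next $\mu$ has
$$\text{an atom }\frac1{1+\varepsilon}\int e^{-y}d\nu(y)\text{ at }0,\qquad\text{and density }\int_{(u,h]}e^{u-y}d\nu(y)\text{ at }u\in(0,h).\tag{4.4}$$
These maps are monotone. It therefore suffices to find a small measure $\bar\mu=\mu_0\Delta_0+\tau(u)\,du$ whose image is at most $\bar\mu$.

Take $\varphi$ and $\beta$ from Lemma 3.2 with $\kappa'=\kappa e^{-\delta}$, and let $K=1+\max\varphi^2$. Define $\tau$ on $[0,h]$ as follows:

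- $\tau(h)=0$, and $-\tau'=K\lambda^{-3}$ on $(\lambda,h)$.
- At $\lambda$, the function $\tau$ jumps down by $\lambda^{-2}\varphi(1)$.
- On $(0,\lambda)$, $-\tau'(u)=-\lambda^{-3}\varphi'(u/\lambda)$.

Uniformly, $\tau(u)=\lambda^{-2}(\varphi(u/\lambda)+o(1))$ below $\lambda$, and $\tau=o(\lambda^{-2})$ above $\lambda$. Put $\mu_0=2\tau(0)/\varepsilon=O(L^{-3/2})$. The total mass of $\bar\mu$ is $|\bar\mu|=O(1/L)$.

Substitute $\bar\mu$ in (4.3). On $(0,h]$, the first term has density
$$e^{\mu_0}\bigl(\tau+\tfrac12\tau*\tau+O(L^{-4})\bigr)=\tau+\tfrac12\tau*\tau+o(L^{-3}).$$
The other two terms have densities $O(\alpha m^2L^{-2})$ and $O(mL^{-4})$, both of which are $o(L^{-3})$. By Lemma 3.2 below $\lambda$, and by the choice of $K$ above $\lambda$, the density of $\nu$ is at most $\tau-\tau'$.

The atom of $\nu$ at $\lambda$ is $\sigma e^{m\mu_0}=(\kappa'+o(1))\lambda^{-2}$, which is less than the jump of $\tau$. So on $(0,h]$ we have $e^{-y}d\nu(y)\le-d(e^{-y}\tau(y))$. The new density in (4.4) is therefore at most $\tau(u)$.

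Finally, $\nu(\{0\})=\mu_0(1+o(\varepsilon))$. The new atom at $0$ is thus at most
$$\frac{\mu_0(1+o(\varepsilon))+\tau(0)}{1+\varepsilon}\le\mu_0.$$

By induction on the height, $\bar\mu$ bounds the measure of all branches. Adding a root with unrestricted value gives
$$\Omega/n\le e^{|\bar\mu|}-1+\alpha(1+e^\lambda)e^{m|\bar\mu|}=o(1).\qquad∎$$

**4.2 From Tame Trees to All Trees.** Let $e_q(a)=\sum_{|A|=q}\prod_{i\in A}a_i$.

**LEMMA 4.2.** *Whp, every tree $T$ of $G$ and every set $A$ of $q$ of its terminals satisfy*
$$p(A)-c(T)\le\ln e_q(a)+\ln(q!/k^q)-q(\Lambda-\delta)+o(k).$$

*Proof.* Take the forest of Lemma 3.1(d), mark the hubs in $A$, and root each component. Process the vertices from the leaves upward. Delete any unmarked vertex that has no remaining children. Detach any vertex whose value exceeds $h$ from its parent, making it a root. The result is a forest $F$ of tame trees, with marked set $A$ and no greater cost.

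We first bound the number $r$ of roots and the sum of their values. At a root of value $Y>h$, strong pruning leaves a tame tree with no waste, and hence of weight $e^Y$. For such a tree, $Y\le he^{-h}\omega$. The values of all these roots therefore sum to at most $he^{-h}$ times the total weight of the tame trees in $\Gamma$. By Lemma 4.1, this bound has expectation at most $he^{-h}n=O(kL^{-7/4})$.

There are at most $1+ke^{-L/2}$ other roots, each of value at most $h$. Whp, for all $T$ and $A$ simultaneously, we thus have
$$rL=o(k),\qquad\sum_{\text{roots}}Y=o(k).\tag{4.5}$$

Next, let $Z_A$ be the sum, over all forests of tame trees in $\Gamma$ with marked set exactly $A$, of $\prod(\alpha\omega/L)$, with one factor per tree. In (4.2) we allowed $k^q$ placements of the $q$ marked hubs. Only $q!$ of them have image $A$. Summing over the number of trees gives
$$\mathbb E Z_A\le\frac{q!}{k^q}\exp\Bigl(\frac{\alpha\Omega}L\Bigr)\le\frac{q!}{k^q}\,e^{k/L}.$$
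This holds conditionally on the $a_i$, by Lemma 3.1(a). Put
$$\Xi_A=\ln\frac{\prod_{i\in A}a_i}{e_q(a)}+\ln\frac{k^q}{q!},\qquad q=|A|.$$
Then $\mathbb E\sum_Ae^{\Xi_A}Z_A\le(k+1)e^{k/L}$. So whp $\Xi_A+\ln Z_A\le 3k/L$ for every $A$.

Let $N$ be the total waste of $F$. By (4.5), the term of $Z_A$ that comes from $F$ has logarithm at least $-(1+\varepsilon)N-o(k)$. Hence $(1+\varepsilon)N\ge\Xi_A-o(k)$. Since $\Xi_A\le k$ and $N\ge0$, it follows that $N\ge\Xi_A-o(k)$.

By (4.1), (4.5), and parts (b) and (d) of Lemma 3.1,
$$c(T)\ge\sum_{i\in A}R_i+\lambda q+N-o(k)\ge q(\Lambda-\delta)-\sum_{i\in A}\ln W_i+\Xi_A-o(k).$$
Substituting $a_i=W_ie^{p_i}$ proves the lemma. ∎

For every $z>0$ we have $e_q(a)\le z^{-q}\prod_i(1+za_i)$. Together with Stirling's formula and (3.0), Lemma 4.2 shows that whp
$$M(q)\le k\Phi(q/k)+\delta k+o(k)\quad\text{for all }q.\tag{4.6}$$

## 5 A Greedy Algorithm That Attains the Bound

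We now apply Lemma 3.1 with $m=\lfloor e^{\sqrt L}\rfloor$. Let $j$ be the least even integer above $(\ln L)^2$. The algorithm repeatedly buys a cheap tree through $j$ new terminals, and at the end joins these trees together.

**5.1 Every Large Set of Terminals Contains a Cheap Piece.** The terminals available to the algorithm depend on its earlier choices. We handle this by a union bound over all possible sets, using Janson's inequality [17] in the following Poisson form.

**LEMMA 5.1.** *Let $\mathcal F$ be a measurable family of nonempty finite point sets. Let $X$ count the members contained in a given Poisson process with diffuse intensity, and suppose $\mathbb EX<\infty$. For $P\in\mathcal F$, let $X_P$ count the members that meet $P$ and are contained in the process with $P$ added. If $\mathbb EX_P\le2$ for all $P$, then $\Pr[X=0]\le e^{-\mathbb EX/2}$.*

*Proof.* Put $\psi(s)=\mathbb Ee^{-sX}$, and let $dP$ be the intensity measure of the members, whose total mass is $\mathbb EX$. Apply in turn the Mecke formula, the Harris-FKG inequality (see [20] for both) and Jensen's inequality:
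$$-\psi'(s)=\int\mathbb E\,e^{-sX}e^{-sX_P}\,dP\ge\psi(s)\int\mathbb E\,e^{-sX_P}\,dP\ge\psi(s)\,e^{-2s}\,\mathbb EX.$$
Divide by $\psi(s)$ and integrate over $s\in(0,\infty)$. ∎

Fix $\delta>0$ and an integer $C$. A *request* consists of disjoint hub sets $U_1,\dots,U_C$ and nonnegative integers $j_1,\dots,j_C$ summing to $j$, where $u_c=|U_c|\ge k/L^2$ whenever $j_c>0$. Put
$$\theta=\sum_{c:\,j_c>0}\frac{j_c}j\ln\frac{k\,j_c}{j\,u_c}.$$
Then $\theta\le2\ln L$. By the log-sum inequality, $\theta\ge0$.

**LEMMA 5.2.** *Whp, for every request, $\Gamma$ has a tree whose hubs are exactly its leaves, with $j_c$ of them in $U_c$ for each $c$, and whose cost is at most*
$$(j-1)(\Lambda+\theta+\delta)-j\ln m+1.$$

*Proof.* Fix a request and put $\lambda=\Lambda+\theta+\delta-\ln m$. Then $\lambda=L(1-O(L^{-1/2}))$ and
$$\alpha me^\lambda=\kappa e^{\theta+\delta}/L^2\in[L^{-2},O(1)].\tag{5.1}$$
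Take $\eta$ from Lemma 3.3 with $\kappa'=\kappa e^{\delta/2}$.

*The pieces.* Choose $j$ hubs as requested. Use the one of smallest index as the upper end of the root stem, and the others as the leaves of a plan. Require the conditions of an $\eta$-plan, except that the root's top value must lie in $[(\ln m-1)/\lambda,\ (\ln m)/\lambda]$. The root's bottom value exceeds $2\eta$, so this is possible for large $L$.

Multiply all lengths by $\lambda$. A *piece* is a tree in $\Gamma$ that realizes such a plan, with each stem a path of the prescribed cost and at most $L^2$ edges, and with all non-leaf vertices free. A piece has at most $L^3$ vertices. Its cost lies in $[c^*-1,c^*]$, where
$$c^*=(j-1)\lambda-\ln m+1$$
is the bound in the lemma. Let $X$ be the number of pieces.

*The expectation.* The cost vectors of paths with total cost $s$ have volume density $\sum_{d\ge1}s^{d-1}/(d-1)!=e^s$. Each stem has $s\le\lambda$, so the limit of $L^2$ edges loses only a fraction $O(1/L)$ per stem. The $f\le L^3$ free vertices of a piece can be chosen in $(1-o(1))n^f$ ways, and the piece has $f+j-1$ edges. There are $2j-4$ stems other than the root's. Therefore
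$$\mathbb EX\ge(1-o(1))\prod_c\binom{u_c}{j_c}\cdot(j-1)!\,b_{j-1}\,\lambda^{2j-4}\cdot m^jn^{1-j}\,e^{c^*-1}.$$

Since $u_c\ge L\gg j^2$ whenever $j_c>0$, Stirling's formula gives $(j-1)!\prod_c\binom{u_c}{j_c}\ge k^je^{-\theta j}j^{-O(1)}$. By (5.1) and Lemma 3.3,
$$\mathbb EX\ge k\,e^{-\theta j}\,(\alpha me^\lambda\lambda^2)^{j-1}\,b_{j-1}\,L^{-O(1)}\ge k\,e^{\delta j/2}L^{-O(1)}\ge k\,e^{\delta j/3}.\tag{5.2}$$

*Proper subtrees are plentiful.* Let $S$ be a proper subtree of a piece, containing $i$ hubs. Then $i<j$. We claim that
$$a(S):=n\,(\alpha m)^i\,e^{c(S)}\ge km.\tag{5.3}$$
This is immediate for $i\le1$. For $i\ge2$ we may assume that $S$ is the smallest subtree spanning its hubs. There are two cases.

- If $S$ omits the root hub, it is obtained from the part of the piece below some internal node by deleting whole branches. Deleted branches have positive top value, so $i\lambda-c(S)\le(1-\eta)\lambda$.
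- If $S$ contains the root hub, it is obtained from the whole piece by deleting at least one branch, whose scaled top value exceeds $\eta\lambda$. So $i\lambda-c(S)\le\lambda+\ln m-\eta\lambda$.

In both cases, (5.1) gives $a(S)\ge km\cdot L^{-2j}e^{\eta\lambda}/m\ge km$. This proves (5.3).

*Overlaps.* Add a fixed piece $P$ to the process. Any other piece that meets $P$ shares with it a forest $F$, whose components $S_1,\dots,S_r$ are proper subtrees of $P$. Suppose $F$ contains $i$ hubs.

There are $L^{O(j)}$ unweighted shapes for the second piece. The forest $F$ has at most $2r+j$ leaves, since its degrees are at most three and it has at most $j$ branch vertices. Both $F$ and its position in a shape are determined by listing these leaves, their components and their images. So there are $L^{O(j+r)}$ choices in all.

For each choice, the number of new vertices is the number of new edges plus $1-r$, and $j-i$ of the new vertices are hubs. Choosing the new vertices and multiplying the edge intensities gives a factor of at most $n^{1-r}(\alpha m)^{j-i}$.

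The new edges have total cost at most $c^*-c(F)$. Their cost vectors therefore occupy volume at most $e^{c^*-c(F)}$, as one sees by integrating $\exp(c^*-c(F)-\sum w_e)$ over all positive $w_e$. By (5.1) and (5.3), the expected number of second pieces for this choice is at most
$$\frac{n(\alpha m)^je^{c^*}}{\prod_s a(S_s)}=\frac{e\,k\,(\alpha me^\lambda)^{j-1}}{\prod_s a(S_s)}\le\frac{k\,L^{O(j)}}{(km)^r}.$$
Since $L^{O(j)}=e^{O((\ln L)^3)}=m^{o(1)}$, summing over all choices and all $r\ge1$ gives $\mathbb EX_P\le1+o(1)$.

By Lemma 5.1 and (5.2), the request fails with probability at most $\exp(-\frac12ke^{\delta j/3})$. There are at most $(C+1)^k(j+1)^C$ requests, so whp none fails. ∎

A solution at least as cheap can be found in time $2^{O(j)}n^{O(1)}$. Color the hubs with $j$ colors using a perfect hash family [4], and guess the class $U_c$ that serves each color. Then run the Dreyfus-Wagner recursion [12] on subsets of colors, using hubs only as leaves. This returns a connected subgraph to which Lemma 3.1(c) applies. Only the cheapest edge between each pair of vertices of $G$ is needed. Since $j=O((\ln\ln n)^2)$, the time is polynomial.

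**5.2 Joining the Pieces.** A piece can be attached by an ordinary shortest path. This loses only $O(\ln L)$, which is negligible when shared among $j$ terminals.

**LEMMA 5.3.** *Whp $G$ has a tree $T_0$ of cost $o(k)$, computable by shortest paths, such that every set of $s$ terminals can be joined to $T_0$ at total cost at most $s(\Lambda+5\ln L)+o(k)$. A prescribed root can whp be joined to $T_0$ at cost $o(k)$.*

*Proof.* Let $S$ be a fixed set of $r$ vertices, and let $v\notin S$. Dijkstra's algorithm from $v$ visits the other vertices in a uniformly random order, independent of the waiting times. So
$$d(v,S)=\sum_{b=1}^IE_b\Bigl(\frac1b+\frac1{n-b}\Bigr),$$
where the $E_b$ are independent mean-one exponentials and $I$ is the rank of the first vertex of $S$.

Using $(1-y)^{-1}\le e^{y+y^2}$ for $0\le y\le\frac12$, we get
$$\mathbb E[e^{d(v,S)/4}\mid I]=O\bigl((In/(n-I))^{1/4}\bigr).$$
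We have $\mathbb EI\le n/r$. Also $\mathbb E(n/(n-I))^{1/2}=O(1)$, because $I$ is stochastically at most a uniform rank. By the Cauchy-Schwarz inequality,
$$\mathbb E\,e^{d(v,S)/4}=O((n/r)^{1/4}).\tag{5.4}$$

Let $S$ consist of the first $\lceil k/L^2\rceil$ terminals. Form $T_0$ by joining each of them to its nearest predecessor and taking a spanning tree of the union. By (5.4), the expected cost is $O(k/L)$.

Again by (5.4), the sum of $(d(v,S)-L-3\ln L)^+$ over all terminals has expectation $O(kL^{-1/4})$. A prescribed root is at expected distance $O(L)$ from $S$. Markov's inequality and the bound $L+3\ln L\le\Lambda+5\ln L$ complete the proof. ∎

**5.3 Scheduling the Requests.** The algorithm draws terminals from several classes at proportional rates.

**LEMMA 5.4.** *Fix $C$ and $\delta$. Whp the following holds for all disjoint terminal sets of sizes $k_1,\dots,k_C$ and all integers $0\le q_c\le k_c$, with $q=\sum_c q_c$. One can find in polynomial time a set $A$ with $q_c$ members in class $c$, and a tree $T$ containing $A$, such that*
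$$c(T)\le q\Lambda-\sum_{i\in A}\ln W_i+q+q\ln\frac kq-\sum_c\ln\binom{k_c}{q_c}+\delta k+o(k).$$

*Proof.* Put $q_c'=(q_c-\lceil k/L^2\rceil)^+$ and $q'=\sum_cq'_c$. Write down $q_c'$ copies of each label $c$, placing the $i$-th copy at time $i/q_c'$, and sort them. Cut the resulting sequence into blocks of length $j$, discarding an incomplete last block. Each block contains $j_c=jq_c'/q'+O(1)$ copies of label $c$.

For each block in turn, make a request with these $j_c$, taking $U_c$ to be the unused terminals of class $c$. By the definition of $q_c'$, these sets are large enough. Lift each solution to $G$ by Lemma 3.1(c), and join it to $T_0$. Finally, join the $O(k/L^2)$ terminals still required to $T_0$ one by one, and take a spanning tree of the union.

There are at most $k/j$ pieces, and $(k/j)\ln L=o(k)$. Whp any set of $O(k/L^2)$ terminals has $\sum|\ln W_i|=o(k)$, by the Cauchy-Schwarz inequality. Lemmas 3.1(b), 5.2 and 5.3 therefore give
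$$c(T)\le q\Lambda-\sum_{i\in A}\ln W_i+\sum_{\text{blocks}}j\theta+\delta k+o(k).$$

Split $j\theta$ as $\sum_cj_c\ln(j_c/j)+\sum_cj_c\ln(k/u_c)$. Over all blocks, the first part sums to $\sum_cq_c\ln(q_c/q)+o(k)$. The second part sums to at most
$$\sum_c\ \sum_{u=k_c-q_c+1}^{k_c}\ln\frac ku=q\ln k-\sum_c\ln\Bigl(q_c!\binom{k_c}{q_c}\Bigr).$$
Stirling's formula gives the result. ∎

*Proof of Theorem 2.1.* It remains to choose the classes. Fix $\delta>0$. Let $H$ be the binary entropy function, in natural logarithms.

Let $f(s)=e^s/(1+e^s)$ on $[-B,B]$. Set $f=0$ below $-B-1$ and $f=1$ above $B+1$, and interpolate linearly in between. For a sufficiently large constant $B$,
$$\ln(1+e^s)\le sf(s)+H(f(s))+\delta\quad\text{for all }s.\tag{5.5}$$
Indeed, $\ln(1+e^s)$ equals $sf(s)+H(f(s))$ on $[-B,B]$, and the two differ by $O(Be^{-B})$ elsewhere.

Given $q$, choose $z$ so that $\sum_if(s_i)=q$, where $s_i=\ln(za_i)$. Divide $[-B-1,B+1]$ into a fixed number of intervals of length at most $\delta$. Form one class for each interval, and one more for the terminals with $s_i>B+1$. In each class, round $\sum f(s_i)$ up or down to obtain $q_c$, keeping the total equal to $q$. In particular, the last class is taken in full.

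Apply Lemma 5.4. Within each bounded class the $s_i$ differ by at most $\delta$, so
$$\sum_{i\in A}s_i\ge\sum_is_if(s_i)-\delta k-O(1).$$
By the concavity of $H$,
$$\sum_c\ln\binom{k_c}{q_c}\ge\sum_iH(f(s_i))-o(k).$$
Combining these with (5.5) and then with (3.0), we get
$$\begin{aligned}p(A)-c(T)&\ge\sum_i\ln(1+za_i)-q\ln z-q\Lambda-q+q\ln\frac qk-3\delta k-o(k)\\&\ge k\Phi(q/k)-3\delta k-o(k).\end{aligned}$$
This holds whp for all $q$ simultaneously. Since $\delta$ was arbitrary, this bound and (4.6) prove both assertions of the theorem. ∎

## 6 Conclusion.

On complete graphs with exponential costs and sparse prizes, the optimal tradeoff between cost and prize has an explicit form, and a greedy algorithm attains it to within $\delta k$. The two bounds meet because both are governed by equation (3.1). Below $\kappa$, a supersolution limits the number of cheap trees. Above $\kappa$, the absence of a positive solution forces cheap pieces to be plentiful.

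The results are asymptotic, and we give no rate for the error terms. They apply when $k/n$ is a constant that tends to zero after $n\to\infty$, but they do not give the optimum at any fixed ratio. In particular, they do not cover the bounded average degree test instances of [19]. Nor have we determined the tradeoff curve of the Goemans-Williamson algorithm itself. Doing so in the present model would give its exact asymptotic distance from optimality, now that the optimum is known.
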